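# A Square-Root Law for Small-Talk in Practical Synchronization of Heterogeneous Liénard Oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much time-triggered communication is needed to keep heterogeneous Liénard oscillators synchronized. All schedules of doubly stochastic updates are admitted, with arbitrary subgraphs, gains and timing. The averaged dynamics has an exponentially stable limit cycle, and the mismatch is unknown but bounded in Euclidean norm. The positions and the mean of the exchanged state must stay within distance $r$ of the synchronized orbit at all times. For every connected graph on $N$ vertices and all sufficiently small $r$, the optimal message rate is shown to be of order $r^{-1/2}$. Its dependence on the graph is given by a linear program over cuts, up to a factor $O(\log N)$. This factor is a constant for trees, rings, and graphs of volume growth exponent above two. The upper bound is attained by small-talk in which neighbors swap states. Updates whose self-weights are bounded away from zero require a rate of order at least $r^{-1}$.

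## I. INTRODUCTION

Oscillators with different parameters can be brought close to a common motion by diffusive coupling. For strong coupling, this motion is governed by the average of the individual vector fields [1], [2], [3], and error bounds for linear agents in continuous and discrete time were recently given in [4]. Since permanent coupling is expensive, [5] replaced it by discrete updates and proved practical synchronization of Liénard oscillators when the updates are frequent enough. Switching graphs are treated in [6].

Voland, Schmidtke, Liu and Stursberg [7] added *small-talk*, i.e., faster updates within a subgroup. They derived sufficient conditions for a prescribed error bound and showed by simulation that messages can be saved. The optimal choice of subgraphs and the use of several subgraphs with different frequencies were left open. Behind both lies a question that sufficient conditions cannot answer: what is the smallest message rate with which any schedule meets the error bound?

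This paper answers the question for the error measure of [7, Theorem 1], doubly stochastic updates, unknown bounded mismatch, and small error bounds $r$. Averaging with self-weights bounded away from zero needs order $1/r$ messages per unit time, however it is scheduled. The optimal rate is only of order $1/\sqrt r$. Every cut that separates $m$ oscillators from the others must carry order

$$\sqrt{m(N-m)/r}$$

messages per unit time, and on every connected graph these cut conditions determine the optimal rate up to a factor $O(\log N)$. The optimum is of order $N^2/\sqrt r$ on a ring. It is of order $N^{3/2}/\sqrt r$ both on a three-dimensional grid and on the complete graph.

The construction circulates the exchanged states until each has been exposed equally to every oscillator, and averages them only then. This idea is borrowed from spin echoes and dynamical decoupling [8], [9], and its time-symmetric ordering from splitting methods [10]. Shuffling parameters is known to promote synchronization of Kuramoto oscillators [11], and vector balancing has been used to order data in stochastic optimization [12]. These works do not concern optimal message rates on a graph. The two combinatorial tools used below are a theorem of Spencer [13] and the tree embeddings of [14].

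Section II states the problem. Section III derives the lower bounds and the schedule, and combines them into the main results. Section IV evaluates an example, and Sec. V concludes.

## II. HYBRID NETWORK DYNAMICS WITH ARBITRARY UPDATE SCHEDULES

Let $\mathcal G=(\mathcal N,\mathcal E)$ be a connected undirected graph on $N\ge2$ vertices, with Laplacian $L$ and graph distance $d$. Oscillator $i$ obeys

$$\dot\omega_i=-\omega_i+\xi_i,\qquad \dot\xi_i=\phi_i(\omega_i,\xi_i):=(1-f_i(\omega_i))(\xi_i-\omega_i)-g_i(\omega_i), \tag{1}$$

with smooth $f_i,g_i$. Thus its position satisfies $\ddot\omega_i+f_i(\omega_i)\dot\omega_i+g_i(\omega_i)=0$. Let $f,g,\phi$ be the averages of $f_i,g_i,\phi_i$ over $i$.

**Assumption 1.** The averaged dynamics $\dot z=F(z)$, with $F(\chi,s):=(s-\chi,\phi(\chi,s))$, has an exponentially stable limit cycle $\mathcal A_0$.

**Assumption 2.** For a given $\beta>0$, the mismatches $\tilde f_i:=f_i-f$ and $\tilde g_i:=g_i-g$ satisfy

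$$\sum_i\big(\|\tilde f_i\|_{C^1}^2+\|\tilde g_i\|_{C^1}^2\big)\le\beta^2 .$$

The norms are taken over all positions within distance $2$ of those occurring on $\mathcal A_0$.

The data $f,g,\beta$ are fixed. A network with these averages that satisfies Assumption 2 is called *admissible*. Throughout, $c$ and $K$ denote positive constants that depend only on the data, and $C$ denotes absolute constants. Their values may change from line to line, but never depend on $N$ or $\mathcal G$. Vector norms are Euclidean and matrix norms are induced.

As in [7, Theorem 1], the synchronization error is the distance

$$\varepsilon(t):=|(\omega(t),s(t))|_{\mathcal A},\qquad s:=\frac1N\sum_i\xi_i,$$

from the set $\mathcal A:=\{(\chi,\dots,\chi,s):(\chi,s)\in\mathcal A_0\}\subset\mathbb R^{N+1}$.

**Def. 1 (Schedule).** A schedule consists of times $0<t_1\le t_2\le\dots\to\infty$ and non-negative doubly stochastic matrices $W_k$ whose off-diagonal entries vanish outside $\mathcal E$. The update

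$$\omega^+=\omega^-,\qquad \xi^+=W_k\xi^- \tag{2}$$

is applied at $t_k$, and updates with equal times are executed in order. Each nonzero off-diagonal entry is one *message*. The *rate* is the upper limit, as $T\to\infty$, of the number of messages in $(0,T]$ divided by $T$.

Messages are thus counted as in [7]. Two updates are of particular interest. The *regular update* is $W=I_N-\varphi L$, where a gain $0<\varphi<1/\lambda_N(L)$ is fixed for each graph. A *swap* exchanges the values $\xi_i$ and $\xi_j$ of two neighbors and costs two messages.

**Def. 2 (Problem Definition).** A schedule has *accuracy* $r$ if $\varepsilon(t)\le r$ for all $t\ge t_0$, for every admissible network, every $t_0\ge0$, and every synchronized start $(\omega_i,\xi_i)(t_0)=z_0\in\mathcal A_0$, $i\in\mathcal N$. The task is to determine the infimum $R^*(r)$ of the rates of all such schedules.

The answer involves two quantities of the graph. For $S\subseteq\mathcal N$, let $\partial S$ be the set of edges leaving $S$, and put $\sigma(S):=\sqrt{|S|(N-|S|)}$. The first quantity is

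$$\Phi(\mathcal G):=\min\Big\{\sum_{e\in\mathcal E}x_e:\ x\ge0,\ \sum_{e\in\partial S}x_e\ge\sigma(S)\ \text{ for all }S\subseteq\mathcal N\Big\}. \tag{3}$$

A finite tree $\mathcal T$ with edge lengths $\ell_e\ge0$ is *dominating* if its vertex set contains $\mathcal N$ and $d_{\mathcal T}\ge d$ on $\mathcal N$. It need not be a subgraph of $\mathcal G$. With $S_e$ denoting the oscillators on one side of the tree edge $e$, the second quantity is

$$\Psi(\mathcal G):=\inf_{\mathcal T\text{ dominating}}\ \sum_{e\in\mathcal T}\ell_e\,\sigma(S_e). \tag{4}$$

## III. OPTIMAL COMMUNICATION RATE FOR PRACTICAL SYNCHRONIZATION

### A. Transformation of the Network Dynamics

With $\Pi:=I_N-\frac1N1_N1_N^T$, define

$$\chi:=\tfrac1N1_N^T\omega,\qquad z:=(\chi,s),\qquad y:=\Pi\omega,\qquad\zeta:=\Pi\xi .$$

Then

$$\|y\|\le\varepsilon\le\|y\|+\sqrt N\,|z|_{\mathcal A_0}. \tag{5}$$

An update leaves $z$ and $y$ unchanged and maps $\zeta$ to $W_k\zeta$, where $\|W_k\|\le1$.

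Assumption 1 has the following standard consequence, obtained from the converse Lyapunov theorem [15] and the comparison lemma [16]. There is $\varrho_0\in(0,1]$ such that every solution of $\dot z=F(z)+\delta(t)$ satisfies

$$|z(t)|_{\mathcal A_0}\le Ke^{-c(t-t')}|z(t')|_{\mathcal A_0}+K\sup_{[t',t]}\|\delta\|, \tag{6}$$

provided that $|z|_{\mathcal A_0}\le2\varrho_0$ on $[t',t]$. Let

$$\mathcal D:=\{|z|_{\mathcal A_0}\le\varrho_0,\ \|y\|\le1,\ \|\zeta\|\le1\}.$$

**Lemma 1.** Put $b_i:=\phi_i(z)-\phi(z)$, $\tilde f:=(\tilde f_i)_i$ and $e_2:=(0,1)^T$. In $\mathcal D$ and between updates,

$$\dot y=-y+\zeta,\qquad \dot\zeta=b+\delta_1,\qquad \dot z=F(z)+\frac{e_2}{N}\big(\delta_2-\tilde f(\chi)^T\zeta\big), \tag{7}$$

where

$$\|\delta_1\|\le K(\|y\|+\|\zeta\|),\qquad|\delta_2|\le K\|y\|,\qquad \|\dot z\|+\|b\|+\|\dot b\|\le K.$$

*Proof.* Since $\phi_i$ is affine in its second argument, the mean value theorem in the first argument gives

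$$\phi_i(\omega_i,\xi_i)=\phi_i(z)+(1-f_i(\chi))\zeta_i+\partial_\omega\phi(z)\,y_i+o_i ,$$

with $|o_i|\le K|y_i|\big(\|\tilde f_i\|_{C^1}+\|\tilde g_i\|_{C^1}+|y_i|+|\zeta_i|\big)$. The Cauchy–Schwarz inequality yields $\sum_i|o_i|\le K\|y\|$.

Applying $\Pi$ gives the equation for $\zeta$. Averaging over $i$ and using $\sum y_i=\sum\zeta_i=0$ gives the equation for $z$, with $\delta_2=\sum o_i$. The remaining bounds follow from Assumption 2. ∎

### B. Messages Required Across a Cut

The lower bounds use a small family of networks. Fix smooth $f_*,g_*$ with $\|f_*\|_{C^1}^2+\|g_*\|_{C^1}^2\le\beta^2$, such that

$$h(\chi,s):=-f_*(\chi)(s-\chi)-g_*(\chi)$$

is positive at some $z_*\in\mathcal A_0$. The choice $f_*=0$, $g_*=-\beta$ always works, and other choices only change the constants. In particular, the lower bounds persist for Van der Pol networks with unknown damping parameters.

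For a unit vector $u\perp1_N$, the network with $\tilde f_i=u_if_*$ and $\tilde g_i=u_ig_*$ is admissible and has $b=h(z)u$. Its solution with synchronized start in $z_*$ at time $t_0$ is called a *test solution*.

By Lemma 1, and because updates do not increase $\|\zeta\|$, there are $T_0\in(0,1]$ and $h_0>0$ with the following property. On the *window* $[t_0,t_0+T_0]$, every test solution remains in $\mathcal D$, and $h(t):=h(z(t))$ satisfies $h_0\le h\le K$ and $|\dot h|\le K$. These constants are independent of $u$, the graph and the schedule.

**Lemma 2.** Let the schedule have accuracy $r\le1$. For a test solution, let $\mathcal L(t)$ be the sum of the losses $\|\zeta^-\|^2-\|\zeta^+\|^2\ge0$ over all updates in $(t_0,t]$. Throughout the window,

$$\|\zeta(t)\|^2+\mathcal L(t)\le Kr .$$

*Proof.* By (7),

$$\|\zeta(t)\|^2+\mathcal L(t)=2\int_{t_0}^t h\,u^T(\dot y+y)+2\int_{t_0}^t\zeta^T\delta_1 .$$

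Integration by parts and $\|y\|\le r$ bound the first term by $Kr$. The second is at most $K\int_{t_0}^t(\|\zeta\|^2+r^2)$. Grönwall's lemma completes the proof. ∎

The next proof expresses the displacement of the oscillators through the variance of an occupation time, in the manner of Taylor's dispersion formula [17].

**Lemma 3.** Let the schedule have accuracy $r$, where $r$ is sufficiently small in terms of $N$ and the data. For every $S\subseteq\mathcal N$ and $t_0\ge0$, at least $c\,\sigma(S)/\sqrt r$ messages cross $\partial S$ during $(t_0,t_0+T_0]$.

*Proof.* By symmetry, assume $1\le m:=|S|\le N/2$. Take the test solution with

$$u_i=\sqrt{\frac{N-m}{Nm}}\quad(i\in S),\qquad u_i=-\sqrt{\frac{m}{N(N-m)}}\quad(i\notin S).$$

Consider a subinterval $[a,a+\ell]$ of the window with $\ell:=K_2\sqrt{Nr/m}$. The constant $K_2$ is chosen below.

Let $\Gamma(t,t')$ be the ordered product of the update matrices in $(t',t]$. Variation of constants and Lemmas 1 and 2 give

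$$\Big\|\zeta(t)-\Gamma(t,a)\zeta(a)-h(a)\int_a^t\Gamma(t,t')u\,dt'\Big\|\le K\ell(\ell+\sqrt r). \tag{8}$$

Let $J_t$ be a Markov chain on $\mathcal N$ that is uniform at time $a$ and moves from $j$ to $i$ with probability $[W_k]_{ij}$ at update $k$. Double stochasticity keeps it uniform after every update. For all vectors $w,w'$ and $a\le t'\le t$,

$$w^T\Gamma(t,t')w'=N\,\mathbb E\big[w_{J_t}w'_{J_{t'}}\big].$$

Put $Z:=\int_a^{a+\ell}u_{J_t}dt$ and $V:=(N\,\mathbb EZ^2)^{1/2}$. It follows that

$$\int_a^{a+\ell}\!\!\int_a^t u^T\Gamma(t,t')u\,dt'dt=\frac{V^2}2,\qquad \Big|\int_a^{a+\ell}u^T\Gamma(t,a)\zeta(a)\,dt\Big|\le V\|\zeta(a)\|,$$

where the second relation uses Cauchy–Schwarz. On the other hand, $\zeta=\dot y+y$ implies $\int_a^{a+\ell}u^T\zeta\le3r$. Hence (8) and Lemma 2 yield

$$\tfrac12h_0V^2\le3r+KV\sqrt r+K\ell^2(\ell+\sqrt r).$$

For fixed $N$ and $K_2$, the last term is at most $r$ once $r$ is small. Therefore

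$$V^2\le K_1r, \tag{9}$$

where $K_1$ depends only on the data, and not on $K_2$.

Suppose that fewer than $N/4$ messages cross $\partial S$ in $(a,a+\ell]$. The chain follows any given message with probability at most $1/N$. It therefore visits $S$ with probability at most $m/N+1/4\le3/4$. If it avoids $S$, then $Z^2\ge\ell^2m/N^2$. Thus

$$V^2\ge\frac{\ell^2m}{4N}=\frac{K_2^2}{4}\,r .$$

For $K_2:=3\sqrt{K_1}$, this contradicts (9).

For small $r$, the window contains at least $T_0/(2\ell)$ disjoint intervals $(a,a+\ell]$. Together they carry at least $NT_0/(8\ell)\ge c\sqrt{Nm/r}$ messages across $\partial S$. ∎

### C. Evolution of the Error Under Small-Talk by Swaps

Every permutation of the values $\xi_i$ can be composed of swaps. The permutations are designed first, and their cost is counted afterwards.

**Def. 3 (Echo Cycle).** Let $Q\ge1$ be an integer. Let $U$ be a right-continuous step function on $[0,Q)$ with values in the permutation matrices, and put

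$$A(\theta):=\int_0^\theta U^T\Pi,\qquad B(\theta):=\int_0^\theta UA .$$

Then $U$ is an *echo cycle* of length $Q$ and width $H$ if

$$A(Q)=B(Q)=0,\qquad\|A(\theta)\|\le H,\qquad\|B(\theta)\|\le H\qquad(0\le\theta\le Q).$$

For $\tau>0$, the associated schedule has period $\Delta T=Q\tau$. It applies the regular update at the multiples of $\Delta T$. For each discontinuity $\theta\in(0,Q)$ of $U$, it applies $U(\theta)U(\theta^-)^T$ at the times $k\Delta T+\theta\tau$.

**Lemma 4.** For every $H$ there are $K,\eta>0$, depending only on $H$ and the data, with the following property. For every graph, every echo cycle of width $H$, and all sufficiently small $\tau$:

1. The schedule has accuracy $K\tau^2$, and $\|\zeta\|\le K\tau$ after every synchronized start.
2. Every solution of an admissible network that starts with $|z|_{\mathcal A_0},\|y\|,\|\zeta\|\le\eta$ satisfies $\limsup_{t\to\infty}\varepsilon(t)\le K\tau^2$.

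*Proof.* For $t=k\Delta T+\theta\tau$, define

$$X(t):=\tau U(\theta)A(\theta),\qquad Y(t):=\tau^2B(\theta),\qquad v:=\zeta-Xb .$$

Between updates, $\dot X=\Pi$ and $\dot Y=X$. A permutation multiplies both $X$ and $\zeta$ from the left. Both $X$ and $Y$ vanish at the regular updates. Hence each permutation or regular update multiplies $v$ by its matrix, and in $\mathcal D$,

$$\dot v=\rho:=\delta_1-X\dot b,\qquad\|\rho\|\le K(\|y\|+\|\zeta\|+\tau). \tag{10}$$

*Step 1: Boundedness.* On $1_N^\perp$, which contains $v$, the regular update has norm $\lambda:=1-\varphi\lambda_2(L)<1$. Put $\vartheta:=\Delta T/(1-\lambda)$, which tends to zero with $\tau$. If $(t',t]$ contains $n$ regular updates and the solution is in $\mathcal D$ on $[t',t]$, then

$$\|v(t)\|\le\lambda^n\|v(t')\|+\vartheta\sup_{[t',t]}\|\rho\|,\qquad \|y(t)\|\le e^{-(t-t')}\|y(t')\|+\sup_{[t',t]}\|\zeta\|. \tag{11}$$

In $\mathcal D$ one has $\|\rho\|\le K$. Thus (11), (7) and (6) bound $\|\zeta\|$, $\|y\|$ and $|z|_{\mathcal A_0}$, in this order, by $K(\eta+\tau+\vartheta)$. For small $\eta$ and $\tau$, this is less than $\varrho_0/2$. Updates increase none of the three quantities, so the solution never leaves $\mathcal D$.

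*Step 2: First-order bounds.* Write $[w]$ for $\sup_{t\ge t_0}\|w(t)\|$ in case 1, and for $\limsup_{t\to\infty}\|w(t)\|$ in case 2. In both cases, (10) and (11) give

$$[\zeta]\le K\tau+\vartheta[\rho],\qquad[y]\le[\zeta],\qquad[\rho]\le K([\zeta]+\tau).$$

Once $K\vartheta\le1/2$, it follows that

$$[\zeta]+[v]+[\rho]\le K\tau. \tag{12}$$

*Step 3: Cancellation.* Define

$$p:=Yb+X^Tv,\qquad q:=Y\dot b+X^T\rho .$$

By (12), $[p]+[q]\le K\tau^2$. The function $p$ is continuous, because permutations are orthogonal and $X=Y=0$ at the regular updates. Between updates,

$$\dot p=Xb+Y\dot b+v+X^T\rho=\zeta+q. \tag{13}$$

So $\zeta$ is, up to a second-order term, the derivative of a second-order quantity. From (7) and (13),

$$\tfrac{d}{dt}(y-p)=-(y-p)-p-q ,$$

and therefore $[y]\le K\tau^2$.

For the mean state, put $\hat z:=z+\frac1Ne_2\tilde f(\chi)^Tp$. Then

$$\dot{\hat z}=F(z)+\frac{e_2}N\big(\delta_2+\tilde f(\chi)^Tq+\dot\chi\,\tilde f'(\chi)^Tp\big)=F(\hat z)+\delta,\qquad[\delta]\le\frac{K\tau^2}{N}.$$

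Also $[\hat z-z]\le K\tau^2/N$. Applying (6) to $\hat z$ gives $\big[|z|_{\mathcal A_0}\big]\le K\tau^2/N$. Now (5) proves both claims. ∎

**Remark 1.** The swaps forming a permutation need not be simultaneous. Spreading them over sufficiently short intervals changes $X$ and $Y$ by at most $\tau^3$ at the end of a period, where both are then reset to zero. This adds at most $K\tau^3/(1-\lambda)$ to the first bound in (11). It also gives $p$ one jump of size $K\tau^3$ per period, which is removed by adding a sawtooth of height $K\tau^3$ and slope $K\tau^2$. The rest of the proof is unchanged.

### D. Construction of an Echo Cycle

The width of the cycle must not grow with $N$, and the traffic across cuts should match Lemma 3. Cyclic shifts achieve both if the shift lengths are taken from thin Cantor-type sets. A *cyclic interval* is a set of consecutive residues in $\mathbb Z_N$. For $\nu:\mathbb Z_N\to\mathbb R$, let $\hat\nu(k):=\sum_a\nu(a)e^{-2\pi\mathrm ika/N}$.

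**Lemma 5.** For every $N\ge2$, there are an integer $Q\ge\sqrt N$ and probability vectors $\nu_0,\dots,\nu_{Q-1}$ on $\mathbb Z_N$ with $\nu_n(a)=\nu_n(-a)$, such that:

1. For $k\not\equiv0\pmod N$, the sums $\sum_{n<n'}\hat\nu_n(k)$ have modulus at most $C$ for all $n'\le Q$, and vanish for $n'=Q$.
2. For every integer $1\le\ell\le N$, the support of each $\nu_n$ is covered by at most $4\sqrt{N/\ell}$ cyclic intervals of at most $3\ell$ elements.

The proof is given in the Appendix.

**Lemma 6.** For every identification of $\mathcal N$ with $\mathbb Z_N$, there is an echo cycle of length $Q\ge\sqrt N$ and width $C$ with the following property. For every cyclic interval $S$, the permutations of one period move a value between $S$ and its complement at most $CQ\,\sigma(S)$ times.

*Proof.* Let $P$ be the cyclic shift matrix, and let $a_1<a_2<\dots$ list the support of $\nu_n$ in $\{0,\dots,N-1\}$. On $[n,n+1)$, let $U$ run through $P^{a_1},P^{a_2},\dots$ and then through the same matrices in reverse order. In each of the two sweeps, $P^a$ is held for time $\nu_n(a)/2$.

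The matrices $M_n:=\int_n^{n+1}U=\sum_a\nu_n(a)P^a$ are symmetric and circulant. Their eigenvalues on $1_N^\perp$ are the $\hat\nu_n(k)$ with $k\not\equiv0$. Since $A(n+1)-A(n)=M_n\Pi$, Lemma 5 gives $A(Q)=0$ and $\|A\|\le C$.

By the time symmetry, $U(n+\theta)=U(n+1-\theta)$ for almost all $\theta\in[0,1]$, and

$$A(n+\theta)+A(n+1-\theta)=A(n)+A(n+1).$$

Circulant matrices commute, so

$$\int_n^{n+1}UA=\tfrac12M_n\big(A(n)+A(n+1)\big)=\tfrac12\big(A(n+1)^2-A(n)^2\big).$$

Thus $B(n)=A(n)^2/2$, which gives $B(Q)=0$ and $\|B\|\le C$.

Now let $S$ be a cyclic interval with $\ell:=\min(|S|,N-|S|)\ge1$. A shift by $\pm a$ moves at most $2\min(a,\ell)$ values between $S$ and its complement. The sets $a_j+\{0,\dots,\min(a_{j+1}-a_j,\ell)-1\}$ are disjoint. Hence Lemma 5 gives

$$\sum_j\min(a_{j+1}-a_j,\ell)\le\big|\operatorname{supp}\nu_n+\{0,\dots,\ell-1\}\big|\le16\sqrt{N\ell}.$$

The two sweeps and the transition to the next unit interval therefore cause at most $64\sqrt{N\ell}+2\ell\le C\sigma(S)$ crossings. ∎

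### E. Main Results

The preceding lemmas combine into the following solution of the problem in Def. 2.

**Theorem 1.** Under Assumptions 1 and 2, there are $c,K>0$, depending only on $f,g,\beta$, with the following property. For every connected graph $\mathcal G$ on $N\ge2$ vertices there is $r_0>0$ such that

$$c\,\frac{\Phi(\mathcal G)}{\sqrt r}\ \le\ R^*(r)\ \le\ K\,\frac{\Psi(\mathcal G)}{\sqrt r}\qquad(0<r\le r_0). \tag{14}$$

Moreover,

$$\Psi(\mathcal G)\le C\,\Phi(\mathcal G)\log N. \tag{15}$$

The upper bound is attained by a periodic schedule of swaps with one regular update per period. This schedule also ensures $\limsup_{t\to\infty}\varepsilon(t)\le r$ from a neighborhood of the synchronized orbit that does not depend on $r$.

*Proof.* *Lower bound.* Fix a schedule of accuracy $r$, and count the messages on each edge during an interval $(t_0,t_0+T_0]$. By Lemma 3, these counts become feasible for (3) after multiplication by $\sqrt r/c$. Every such interval thus contains at least $c\,\Phi/\sqrt r$ messages.

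*Upper bound.* Take a dominating tree $\mathcal T$ whose cost $\Psi_{\mathcal T}$ in (4) is to be compared with the rate. Number the oscillators in depth-first order, so that every $S_e$ is a cyclic interval. Use the echo cycle of Lemma 6.

Two values at graph distance $j$ can be exchanged by $2j-1$ swaps, with all other values restored. Each cycle of a permutation is a product of exchanges of consecutive elements. Hence a permutation needs at most twice as many swaps as the total distance over which it moves the values (cf. [18]).

Since $d\le d_{\mathcal T}$, Lemma 6 bounds the total distance per period by

$$\sum_{e\in\mathcal T}\ell_e\,CQ\,\sigma(S_e)=CQ\,\Psi_{\mathcal T}.$$

The regular update adds at most $N^2\le QN^{3/2}$ messages. The rate is therefore at most $C(\Psi_{\mathcal T}+N^{3/2})/\tau$.

The closed depth-first tour of the oscillators has length at least $N$. It uses each edge with $\sigma(S_e)>0$ exactly twice, and no other edge. Thus $\Psi_{\mathcal T}\ge N\sqrt{N-1}/2$ for every dominating tree, and the rate is at most $C\Psi_{\mathcal T}/\tau$. Choose $\mathcal T$ with $\Psi_{\mathcal T}\le2\Psi$. Lemma 4 with $\tau=\sqrt{r/K}$ then gives the upper bound and the final assertion.

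*Comparison.* By [14], every metric $d$ on $N$ points admits a random dominating tree with

$$\mathbb E\,d_{\mathcal T}(i,j)\le C\,d(i,j)\log N\qquad\text{for all }i,j.$$

This is applied as in network design [19]. If $x$ is optimal in (3), then

$$\Psi\le\mathbb E\sum_{e\in\mathcal T}\ell_e\sum_{\{i,j\}\in\partial S_e}x_{ij}=\sum_{\{i,j\}\in\mathcal E}x_{ij}\,\mathbb E\,d_{\mathcal T}(i,j)\le C\,\Phi\log N. \qquad\blacksquare$$

The logarithm disappears for many graphs. Below, $\asymp$ means equality up to factors independent of $N$, $\mathcal G$ and $r$.

**Corollary 1.** In the setting of Theorem 1, for $0<r\le r_0$:

1. Every graph satisfies $cN^{3/2}\le\sqrt r\,R^*(r)\le KN^2$.
2. On every tree, $\sqrt r\,R^*(r)\asymp\sum_{e\in\mathcal E}\sigma(S_e)$.
3. On paths and rings, $\sqrt r\,R^*(r)\asymp N^2$.
4. Fix $\alpha>0$ and $D>2$. If every ball of integer radius $\varrho\ge1$ has at least $\min(N,\alpha\varrho^D)$ vertices, then $\sqrt r\,R^*(r)\asymp N^{3/2}$, with constants depending also on $\alpha$ and $D$.

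The proof is given in the Appendix. The last case includes complete graphs, hypercubes, and cubic grids of any fixed dimension at least three.

Swaps have zero self-weight. The next theorem shows that vanishing self-weights are necessary for the exponent $1/2$.

**Theorem 2.** Under Assumptions 1 and 2, there are $c,r_1>0$, depending only on $f,g,\beta$, with the following property. If a schedule has accuracy $r\le r_1$ and $[W_k]_{ii}\ge\gamma>0$ for all $i,k$, then its rate is at least $c\,\gamma N/r$.

*Proof.* For a doubly stochastic matrix $W_k=[w_{ij}]$ with $w_{ii}\ge\gamma$,

$$\|\zeta\|^2-\|W_k\zeta\|^2=\sum_i\sum_{j<l}w_{ij}w_{il}(\zeta_j-\zeta_l)^2\ge\gamma\sum_{i\ne j}w_{ij}(\zeta_i-\zeta_j)^2. \tag{16}$$

Take a test solution with $|u_i|\le\sqrt{2/N}$, for instance with $\lfloor N/2\rfloor$ entries of each sign and of equal modulus. By Lemma 2, $\|\zeta\|$ and $\|\delta_1\|$ are at most $K\sqrt r$ on the window. The term $b$ increases $u^T\zeta$ by at least $h_0T_0$ during the window. For small $r$, the updates must therefore change $u^T\zeta$ by at least $h_0T_0/2$ in total.

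Suppose that these updates use $n$ messages. Cauchy–Schwarz, (16) and Lemma 2 give

$$\frac{h_0^2T_0^2}4\le\Big(\sum_k\sum_{i\ne j}[W_k]_{ij}\,u_i\,(\zeta_j^--\zeta_i^-)\Big)^2\le\frac{2n}{N}\cdot\frac{Kr}{\gamma},$$

where $\zeta^-$ is the state before update $k$. Hence $n\ge c\gamma N/r$ in every window. ∎

A symmetric positive semi-definite update satisfies $W_k\succeq\frac1N1_N1_N^T$, so one can take $\gamma=1/N$. The proof does not use the graph. It therefore covers the regular and small-talk updates of [7, Lemmas 1 and 2], for any number of subgraphs and frequencies.

**Remark 2.** Both lower bounds treat one window at a time. They remain valid, with other constants, if accuracy is required only for an unbounded sequence of starting times with gaps at most one. This includes schemes with $\Delta T\le1$ that are started at a regular update, as in [7].

## IV. NUMERIC EXAMPLE

Consider the ring of four Van der Pol oscillators from [7], with damping parameters $\kappa=(2.5,2,1.5,1)$ and $\varphi=0.2$. One period of length $4\tau$ consists of the following updates:

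| Time | Update | Messages |
|---|---|---|
| $\tau$ | swaps on $\{1,2\}$ and $\{3,4\}$ | 4 |
| $2\tau$ | swaps on $\{2,3\}$ and $\{4,1\}$ | 4 |
| $3\tau$ | swaps on $\{1,2\}$ and $\{3,4\}$ | 4 |
| $4\tau$ | regular update | 8 |

On $1_4^\perp$, all four updates are diagonal in the basis

$$w_1=\tfrac12(1,1,-1,-1)^T,\quad w_2=\tfrac12(1,-1,-1,1)^T,\quad w_3=\tfrac12(1,-1,1,-1)^T.$$

The eigenvalues of $U$ follow the sign patterns $(+,+,-,-)$, $(+,-,-,+)$ and $(+,-,+,-)$. Thus $A(4)=0$ and $B=A^2/2$. This is an echo cycle of width $2$, so Lemma 4 applies to the nonlinear network.

The size of the gain can be computed in closed form for the model with frozen mismatch,

$$\dot y=-y+\zeta,\qquad\dot\zeta=\Pi\kappa=w_1+\tfrac12w_3,$$

started from zero at a regular update. The following numbers refer to this linear model and to a common message rate $R$.

With regular updates alone, $\Delta T=8/R$. The eigenvalues of $W$ for $w_1$ and $w_3$ are $0.6$ and $0.2$. In the periodic regime, the two components of $\zeta$ have peaks $(2.5,\,0.625)\Delta T$ and means $(2,\,0.375)\Delta T$. The components of $y$ have the same means.

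With swaps, $\tau=5/R$ and $\zeta=X\kappa$. The two components of $Y\kappa$ lie in $[0,2\tau^2]$ and $[0,\tau^2/4]$. Since $y=Y\kappa-\int_0^te^{-(t-t')}Y(t')\kappa\,dt'$, the components of $y$ have modulus at most $2\tau^2$ and $\tau^2/4$.

| Scheme | $\sup\lVert y\rVert$ | At $R=80$ | $\sup\lVert\zeta\rVert$ |
|---|---|---|---|
| Regular updates | $\ge16.2/R$ | $\ge0.20$ | $\approx20.6/R$ |
| Small-talk by swaps | $\le51/R^2$ | $\le0.008$ | $10/R$ |

The value $R=80$ corresponds to the reference interval $\Delta T=0.1$ in [7]. At this rate, the position disagreement of the model falls by a factor of at least $25$, and the peak of $\|\zeta\|$ is halved.

## V. CONCLUSIONS

For Liénard networks with an exponentially stable averaged cycle and unknown bounded mismatch, the optimal rate of time-triggered doubly stochastic communication is of order $r^{-1/2}$ as $r\to0$. A linear program over cuts gives the dependence on the topology up to a logarithmic factor. A dominating tree selects the communication partners, and the resulting schedule needs no knowledge of the individual oscillators.

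The results have three limitations. The threshold $r_0$ depends on the graph. The second-order accuracy concerns the positions and the mean state, while the bound on $\zeta$ remains of first order in $\tau$. The lower bounds concern errors at all times, and are not claimed for the asymptotic error alone.

The logarithmic gap remains open already for the square grid, where the proof of Corollary 1 places $\sqrt r\,R^*(r)$ between $cN^{3/2}$ and $KN^{3/2}\log N$. Negative weights and state-dependent triggering are further directions for future work.

## APPENDIX

### A. Proof of Lemma 5

Spencer's theorem [13] states that, for any $n$ vectors in $[-1,1]^n$ given in a fixed order, there are signs for which all signed partial sums have maximum norm at most $C\sqrt n$.

*Nested partitions.* An arc of level $j$ is a set $O=[\theta_O,\theta_O+4^{-j})\subseteq\mathbb R/\mathbb Z$ with $\theta_O\in4^{-j}\mathbb Z$. Partitions of the circle into sets $E_{j,n}$, $0\le n<2^j$, are built recursively. Each $E_{j,n}$ consists of $2^j$ arcs of level $j$, and $E_{0,0}$ is the whole circle.

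Given level $j$, list its $4^j$ arcs in the order of the sets $E_{j,0},E_{j,1},\dots$ containing them. Assign to $O$ the vector

$$(\cos2\pi k\theta_O,\ \sin2\pi k\theta_O)_{0\le k<4^j}.$$

After padding the list with zero vectors, Spencer's theorem gives signs $\epsilon_O$ such that

$$\Big|\sum_{n<n'}\ \sum_{O\subseteq E_{j,n}}\epsilon_O\,e^{-2\pi\mathrm ik\theta_O}\Big|\le C\,2^j\qquad(n'\le2^j). \tag{17}$$

By periodicity, (17) holds for all $k\in\mathbb Z$.

For $O\subseteq E_{j,n}$, assign the left half of $O$ to $E_{j+1,n}$ if $\epsilon_O=1$, and the right half otherwise. Assign the other half to $E_{j+1,n+2^j}$. Each half consists of two arcs of level $j+1$, as required.

*Fourier bound.* For $n\ge0$, let $\mu_{j,n}$ be the uniform probability measure on $E_{j,\,n\bmod2^j}$, and write $\hat\mu(k):=\int e^{-2\pi\mathrm ik\theta}d\mu$. Let $\psi:=\mathbf 1_{[0,1/2)}-\mathbf 1_{[1/2,1)}$. Its Fourier transform satisfies

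$$|\hat\psi(x)|=\frac{2\sin^2(\pi x/2)}{\pi|x|}\le2\min(|x|,|x|^{-1}).$$

For $0\le n<2^j$, the construction gives

$$\hat\mu_{j+1,n}(k)-\hat\mu_{j,n}(k)=2^{-j}\,\hat\psi(4^{-j}k)\sum_{O\subseteq E_{j,n}}\epsilon_O\,e^{-2\pi\mathrm ik\theta_O}.$$

The left-hand side changes sign when $n$ is replaced by $n+2^j$. Its sum over $n<n'$ therefore vanishes if $2^{j+1}$ divides $n'$. For every $n'$, this sum has modulus at most $C|\hat\psi(4^{-j}k)|$ by (17).

Let $m$ be minimal with $4^m\ge N$, and put $Q:=2^m$. For $k\ne0$ one has $\hat\mu_{0,n}(k)=0$. Summation over $j<m$ yields

$$\Big|\sum_{n<n'}\hat\mu_{m,n}(k)\Big|\le C\sum_{j\ge0}\min\Big(\frac{|k|}{4^j},\frac{4^j}{|k|}\Big)\le C,\qquad\sum_{n<Q}\hat\mu_{m,n}(k)=0. \tag{18}$$

*Discretization.* For $a\in\mathbb Z_N$, define

$$\nu_n'(a):=\int\sum_{l\in\mathbb Z}\max\big(0,\,1-|N\theta-a-lN|\big)\,d\mu_{m,n}(\theta),\qquad\nu_n(a):=\frac{\nu'_n(a)+\nu'_n(-a)}2 .$$

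The tent functions form a partition of unity, so these are probability vectors.

With $\operatorname{sinc}x:=\sin(\pi x)/(\pi x)$, the piecewise linear interpolant of $e^{-2\pi\mathrm ik\theta}$ at the points $a/N$ has the absolutely convergent Fourier series

$$\sum_{l\in\mathbb Z}\operatorname{sinc}^2(l+k/N)\,e^{-2\pi\mathrm i(k+lN)\theta}.$$

Evaluation at $\theta=0$ shows that its non-negative coefficients sum to one. Integration against $\mu_{m,n}$ gives

$$\hat\nu_n(k)=\operatorname{Re}\sum_{l\in\mathbb Z}\operatorname{sinc}^2(l+k/N)\,\hat\mu_{m,n}(k+lN).$$

If $k\not\equiv0\pmod N$, none of the frequencies $k+lN$ is zero. Claim 1 thus follows from (18).

For claim 2, let $j\ge0$ be minimal with $4^j\ge N/\ell$. Then $j\le m$ and $2^j\le2\sqrt{N/\ell}$. The set $E_{m,n}$ is contained in $E_{j,\,n\bmod2^j}$, which consists of $2^j$ arcs of length at most $\ell/N$. Each arc contributes to $\nu'_n$ at no more than $\ell+2\le3\ell$ consecutive residues. Symmetrization at most doubles the number of intervals. ∎

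### B. Proof of Corollary 1

*Claim 1.* Summing the constraints of (3) over all singletons gives $2\Phi\ge N\sqrt{N-1}$. A spanning tree is dominating and $\sigma\le N/2$, so $\Psi\le N^2/2$.

*Claim 2.* If $\mathcal G$ is a tree, then (3) forces $x_e\ge\sigma(S_e)$ on each edge. Hence $\Psi\le\sum_e\sigma(S_e)\le\Phi$.

*Claim 3.* Sum the constraints over the $N$ cyclic intervals of size $\lfloor N/2\rfloor$. Each edge occurs at most twice, so $\Phi\ge cN^2$. Claim 1 gives the upper bound.

*Claim 4.* Put $\mathcal N_0:=\mathcal N$. Let $\mathcal N_{j+1}$ be a maximal subset of $\mathcal N_j$ with pairwise distances greater than $2^{j+1}$, and stop when one vertex remains. Join each $i\in\mathcal N_j\setminus\mathcal N_{j+1}$ to a parent in $\mathcal N_{j+1}$ at distance at most $2^{j+1}$, and use this distance as the edge length. The resulting tree is dominating by the triangle inequality.

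If $j\ge1$ and $|\mathcal N_j|\ge2$, the balls of radius $2^{j-1}$ around the vertices of $\mathcal N_j$ are disjoint. Each therefore has fewer than $N$ vertices, and the growth condition gives

$$|\mathcal N_j|\le\alpha^{-1}2^{-(j-1)D}N.$$

The subtrees rooted at the vertices of $\mathcal N_j\setminus\mathcal N_{j+1}$ are disjoint. Since $\sigma(S)\le\sqrt{N|S|}$, Cauchy–Schwarz bounds the contribution of level $j$ to (4) by

$$2^{j+1}N\sqrt{|\mathcal N_j|}\le C_{\alpha,D}\,N^{3/2}\,2^{j(1-D/2)}.$$

This bound also holds for $j=0$. For $D>2$ the sum over $j$ converges, so $\Psi\le C_{\alpha,D}N^{3/2}$. Claim 1 gives the lower bound. For $D=2$, the same estimate over the $O(\log N)$ levels gives the bound quoted in Sec. V. ∎
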